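# Uncomputability of the Regularized Fidelity with Product States and of the Li–Yao Strong Converse Exponent for Quantum Information Decoupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yao determined the strong converse exponent of quantum information decoupling when performance is measured by the fidelity with the best product state. Their formula is regularized, and they asked for a single-letter one. We prove that this exponent is uncomputable. From a Turing machine we construct a finite-dimensional bipartite state with rational entries, together with a threshold. The state's regularized sandwiched Rényi mutual information of order 1/2, minimized over both marginals, is at most the threshold if the machine halts, and exceeds it by any prescribed amount otherwise. Hence, at each fixed rate, no algorithm approximates the exponent within a constant for states of all dimensions. This excludes every single-letter or finite-letter formula that can be evaluated numerically. The proof uses a theorem of Bowen, Chapman and Vidick on nonlocal games with permutation strategies.

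## I. Introduction

Many limits of quantum information processing are first obtained as regularized formulas, which involve optimizations over arbitrarily many copies of a state or channel. Such a formula comes with no rate of convergence, so it need not allow the limit to be evaluated. Removing the regularization is therefore a central problem.

Quantum information decoupling looks like a favorable case. The optimal rate at which qubits of $A$ must be discarded to remove its correlation with a reference $R$ is simply $\frac12I(R:A)_\rho$ [1]. Below this rate, the fidelity with the best product state decays exponentially. Li and Yao [2] proved that the optimal exponent at rate $r$ is

$$
E^{\rm dec}_{\rm sc}(\rho_{RA},r)=\sup_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}\big\{I^{*,\rm reg}_\alpha(R:A)_\rho-2r\big\}. \tag{1}
$$

Here $I_\alpha^{*,\rm reg}$ is the regularization of the doubly minimized sandwiched Rényi mutual information $I^*_\alpha$. They conjectured that $I_\alpha^*$ is additive, and posed the problem of finding a single-letter expression for (1).

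A failure of additivity would not settle this problem, since some other finite expression might equal the limit. In this paper we show that there is no computable expression at all. Our results concern states with rational entries and of arbitrary finite dimension.

- **Fidelity with product states (Section III A).** The quantity $I^{*,\rm reg}_{1/2}$ is the decay rate of $\max_{\sigma,\tau}F^2(\rho^{\otimes n},\sigma_{R^n}\otimes\tau_{A^n})$. The halting problem reduces to approximating it within any fixed constant (Theorem 4). The same holds for the regularized min-entropy entanglement of purification (Corollary 5).
- **Quantum information decoupling (Section III B).** For every fixed $r\ge0$, no algorithm approximates (1) within a constant. The same is true when $r$ is part of the input and is at least any fixed fraction, less than one, of $\frac12I(R:A)_\rho$ (Theorem 6).

The proof has two parts. First, we show that $I^{*,\rm reg}_{1/2}$ simulates a classical optimization in which two parties choose independent random strings and are rewarded for the entropy of a designated visible part of them. The invisible part is stored in superposition. Its coherence is made useless by phases that neither party can predict.

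Second, we design a classical problem in which one party must guess pseudorandom bits computed from both parties' strings. The parties can halve the number of guesses by copying labels from one site to another. We prove that every nearly optimal strategy gives rise to permutations of the sites. The $n$ copies of the state thus act as the basis vectors of $n\times n$ signed permutation matrices. The regularization becomes an optimization over such matrices of unbounded size, which is uncomputable by a theorem of Bowen, Chapman and Vidick [3], a strengthening of $\mathsf{MIP}^*=\mathsf{RE}$ [4].

*Prior works.* Additivity of $I_\alpha^*$ is known for classical states when $\alpha\ge\frac12$ [5]. For quantum states it was proved for $\alpha>1$ by Cheng and Gao [6], and for $\alpha\ge\frac23$ by Burri [7]. If the state of the reference is fixed to be $\rho_R$, one obtains a different decoupling exponent, which was recently given a single-letter form [8]. There are corresponding results for privacy amplification [9] and state merging [10].

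The closest result in kind to ours is the recent uncomputability of the quantum capacity [11]; see also [12]. It concerns von Neumann entropies, whereas the order-$\frac12$ quantity is governed by exponentially rare events, and our proof does not use it. The entanglement of purification [13] is known to be nonadditive at Rényi orders below one [14] and at order one [15].

We borrow several ideas. Correlating different copies so that their random tests coincide goes back to Feige [16] and to Hayden and Winter [17]. Our sign matrices are two-source extractors in the sense of Chor and Goldreich [18]. The rounding to permutations uses the theorem of Friedgut, Kalai and Naor [19].

## II. Preliminaries

### A. Basic notation

All systems are finite-dimensional, and logarithms are to base 2. The fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. We write $\operatorname{tr}$ for the normalized trace, and $|x|^+=\max\{x,0\}$. A *signed permutation matrix* has exactly one nonzero entry, equal to $\pm1$, in each row and each column. For $\zeta,\zeta'\in\{\pm1\}^n$, the fraction of positions where they differ is $\operatorname{dist}(\zeta,\zeta')$. For probability distributions $P$ and $Q$ we use the elementary bound

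$$
\mathbb E_P\,|\log(P/Q)|^+\le D(P\|Q)+1. \tag{2}
$$

### B. Rényi mutual information

For $\alpha\in[\frac12,1)$ put $\lambda=\frac{1-\alpha}\alpha$. The sandwiched Rényi divergence [20, 21] is given by

$$
2^{-\lambda D^*_\alpha(\rho\|\sigma)}=\big\|\rho^{1/2}\sigma^{\lambda/2}\big\|_{2\alpha}^2 .
$$

It satisfies the data processing inequality [22], and $D^*_{1/2}=-\log F^2$. We set

$$
I^*_\alpha(R:A)_\rho=\min_{\sigma_R,\tau_A}D_\alpha^*(\rho_{RA}\|\sigma_R\otimes\tau_A),\qquad
I^{*,\rm reg}_\alpha(R:A)_\rho=\lim_{n\to\infty}\tfrac1nI^*_\alpha(R^n:A^n)_{\rho^{\otimes n}},
$$

and abbreviate these as $I^*_\alpha(\rho)$ and $I^{*,\rm reg}_\alpha(\rho)$.

**Lemma 1.** For $\alpha\in[\frac12,1)$,

$$
I^{*,\rm reg}_{1/2}(\rho)-(1-\lambda)\log(|R||A|)\ \le\ \lambda I^{*,\rm reg}_\alpha(\rho)\ \le\ I^{*,\rm reg}_{1/2}(\rho).
$$

**Proof.** Let $\sigma$ be a product state on $RA$. Then $\sigma'=\sigma^\lambda/\operatorname{Tr}\sigma^\lambda$ is a product state too. Hölder's inequality and the monotonicity of Schatten norms give

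$$
F^2(\rho,\sigma)\le\|\rho^{1/2}\sigma^{\lambda/2}\|^2_{2\alpha}\le(|R||A|)^{1-\lambda}F^2(\rho,\sigma').
$$

Apply this to $\rho^{\otimes n}$, optimize over $\sigma$, and let $n\to\infty$. ∎

### C. Nonlocal games and Boolean functions

A *game* consists of a finite set of questions, an answer set $\{0,1\}^{n_v}$ for each question $v$, a rational distribution $\pi$ on pairs of questions, and a predicate $D(a,b|v,v')\in\{0,1\}$. A *strategy* is a family of self-adjoint unitary matrices $V_{v,j}$, $j\le n_v$, of a common size, such that matrices with the same $v$ commute. Its value is

$$
\sum_{v,v',a,b}\pi(v,v')D(a,b|v,v')\operatorname{tr}\big(\Pi^v_a\Pi^{v'}_b\big),\qquad \Pi^v_a=\prod_{j=1}^{n_v}\frac{1+(-1)^{a_j}V_{v,j}}2 . \tag{3}
$$

We need the following part of the main theorem of [3], $\mathsf{TMIP}^*=\mathsf{RE}$.

**Theorem 2** (Bowen, Chapman and Vidick). There is an algorithm that maps a Turing machine to a game with the following property. If the machine halts, some strategy consisting of signed permutation matrices has value 1. Otherwise, every strategy has value at most $\frac12$.

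For $f:\{\pm1\}^n\to\{\pm1\}$, let $W_j[f]$ be the sum of its squared Fourier coefficients of degree $j$.

**Theorem 3** (Friedgut, Kalai and Naor [19]; see [23, Section 2.5]). There is a universal constant $C_0$ such that every $f:\{\pm1\}^n\to\{\pm1\}$ differs from some function $\zeta\mapsto\pm\zeta_i$ on at most a fraction $C_0(1-W_1[f])$ of its inputs.

## III. Problems and Main Results

### A. Fidelity with product states

A state is called *rational* if its matrix entries are rational. An algorithm *approximates* a quantity within $C$ if, on every admissible rational input, it outputs a rational number at distance at most $C$ from that quantity. The dimensions are part of the input.

**Theorem 4.** There is an algorithm that, given a Turing machine $M$ and a positive integer $\Lambda$, outputs a rational state $\rho_{RA}$ and a rational number $a$ such that

$$
\begin{aligned}
M\text{ halts}\quad&\Longrightarrow\quad I^{*,\rm reg}_{1/2}(R:A)_\rho\le a,\\
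M\text{ does not halt}\quad&\Longrightarrow\quad I^{*,\rm reg}_{1/2}(R:A)_\rho\ge a+\Lambda .
\end{aligned}
$$

The *min-entropy entanglement of purification* of $\rho_{RA}$ is the minimum of $-\log\|\psi_{RR'}\|_\infty$ over its purifications $\psi_{RR'AA'}$.

**Corollary 5.** Let $C>0$ be a constant.

1. No algorithm approximates the regularized min-entropy entanglement of purification within $C$.
2. No algorithm approximates $I^{*,\rm reg}_\alpha(\rho)$ within $C$ when both $\rho$ and $\alpha\in(\frac12,\frac23)$ are inputs.
3. There is no computable function $n(d)$ such that $\frac1{n(d)}I^*_{1/2}(\rho^{\otimes n(d)})\le I^{*,\rm reg}_{1/2}(\rho)+C$ for all $d$ and all bipartite states $\rho$ of total dimension $d$.

### B. Quantum information decoupling

We use the setting of [2]. A scheme may append an independent catalyst to $A^n$. It then applies a unitary and discards at most $nr+o(n)$ qubits, keeping a system $\bar A_n$. Its performance is the largest squared fidelity between the resulting state on $R^n\bar A_n$ and a product state, with both factors optimized. The exponent $E^{\rm dec}_{\rm sc}(\rho_{RA},r)$ is the infimum of the exponential decay rates of this performance over sequences of schemes. By [2], it is given by (1), with or without catalysts.

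**Theorem 6.** Let $C>0$ be a constant.

1. For each fixed $r\ge0$, no algorithm approximates $E^{\rm dec}_{\rm sc}(\rho_{RA},r)$ within $C$.
2. For each fixed $\delta\in(0,1)$, no algorithm approximates it within $C$ on all inputs $(\rho_{RA},r)$ with $\frac{1-\delta}2I(R:A)_\rho\le r\le\frac12I(R:A)_\rho$.

Consider any formula made of finitely many maxima and minima of a computable function with a computable modulus of continuity, taken over bounded intervals and state spaces of computable dimension. Such a formula can be evaluated by a grid search. Theorem 6 therefore shows that no such formula equals the exponent, even if it uses a computable number of copies and auxiliary systems of computable size.

## IV. Proof of the Reduction to a Classical Problem

### A. Variational expression

**Definition 7.** A *weighted system* consists of finite alphabets $\mathcal X$ and $\mathcal Y$, maps $x\mapsto\hat x$ and $y\mapsto\hat y$ on them, and a nonzero function $\omega:\mathcal X\times\mathcal Y\to\mathbb Q_{\ge0}$. We call $\hat x$ and $\hat y$ the *visible parts*. The maps extend to strings letter by letter, and $\omega$ extends multiplicatively. For distributions $\sigma$ on $\mathcal X^n$ and $\tau$ on $\mathcal Y^n$, put

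$$
Z_{\sigma,\tau}(c,d)=\sum_{\hat x=c,\ \hat y=d}\sigma(x)\tau(y)\,\omega(x,y)^2,\qquad
\beta_n=\max_{\sigma,\tau}\sum_{c,d}\sqrt{Z_{\sigma,\tau}(c,d)}.
$$

The sequence $\beta_n$ is supermultiplicative and grows at most exponentially. We define

$$
\Omega=\lim_{n\to\infty}\tfrac2n\log\beta_n=\sup_n\tfrac2n\log\beta_n .
$$

**Lemma 8.** For every $n$ there are jointly distributed $X\in\mathcal X^n$ and $Y\in\mathcal Y^n$, with $\omega(X,Y)>0$ almost surely, such that

$$
2\log\beta_n\le H(\hat X\hat Y)-I(X:Y)+\mathbb E\log\omega(X,Y)^2 .
$$

**Proof.** For optimal $\sigma$ and $\tau$, define

$$
P(x,y)=\frac{\sigma(x)\tau(y)\,\omega(x,y)^2}{\beta_n\sqrt{Z_{\sigma,\tau}(\hat x,\hat y)}}
$$

on the support of the numerator. The visible parts have distribution $\sqrt{Z_{\sigma,\tau}}/\beta_n$. Hence $P(x,y)P(\hat x,\hat y)\beta_n^2=\sigma(x)\tau(y)\omega(x,y)^2$. Take expected logarithms and use $D(P\|\sigma\otimes\tau)\ge I(X:Y)$. ∎

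### B. Embedding into a quantum state

**Proposition 9.** Given a weighted system and a rational $\varepsilon>0$, one can compute a rational state $\rho_{RA}$ such that

$$
\log\|\omega\|^2-\Omega-\varepsilon\ \le\ I^{*,\rm reg}_{1/2}(\rho)\ \le\ \log\|\omega\|^2-\Omega,
$$

where $\|\omega\|^2=\sum_{x\in\mathcal X,y\in\mathcal Y}\omega(x,y)^2$.

**Proof.** Let $D=|\mathcal X||\mathcal Y|$. Choose a rational $\eta\in(0,\frac12)$ with $h_2(\eta)+\eta\log D\le\varepsilon$, where $h_2$ is the binary entropy. Then Hamming balls of radius $\eta n$ in $(\mathcal X\times\mathcal Y)^n$ have at most $2^{\varepsilon n}$ elements. Choose a power of two $N\ge2$ with $N^{\eta/2}\ge D^4$.

Let $\mathbb F$ be the field with $N$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. Fix distinct elements $\theta_{xy}\in\mathbb F$ for $(x,y)\in\mathcal X\times\mathcal Y$. For $u,v\in\mathbb F$ and visible values $c,d$, define

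$$
|\psi_{uvcd}\rangle=\sum_{\hat x=c,\ \hat y=d}\omega(x,y)\,\chi(\theta_{xy}uv)\,|u,x\rangle_R|v,y\rangle_A,\qquad
\rho=\frac1{N^2\|\omega\|^2}\sum_{u,v,c,d}|\psi_{uvcd}\rangle\langle\psi_{uvcd}| .
$$

This is a rational state. Its $n$-th tensor power has the same form, with strings as indices and with the signs multiplied over sites.

The state $\rho^{\otimes n}$ is invariant under measuring $(u,c)$ on $R^n$ and $(v,d)$ on $A^n$. By data processing, it suffices to maximize the fidelity over block-diagonal states

$$
\sigma=\bigoplus_{u,c}p_{uc}^2\,\sigma_{uc},\qquad\tau=\bigoplus_{v,d}q_{vd}^2\,\tau_{vd},
$$

where the blocks are states, $p_{uc},q_{vd}\ge0$, and $\sum p_{uc}^2=\sum q_{vd}^2=1$. For these,

$$
\|\omega\|^nF(\rho^{\otimes n},\sigma\otimes\tau)=\sum_{c,d}N^{-n}\sum_{u,v}p_{uc}q_{vd}\sqrt{G_{uvcd}}, \tag{4}
$$

with $G_{uvcd}=\langle\psi_{uvcd}|\sigma_{uc}\otimes\tau_{vd}|\psi_{uvcd}\rangle$. Diagonal states in which $u$ and $v$ are uniform and independent of $x$ and $y$ attain the value $\beta_n$ in (4). This gives the upper bound on $I^{*,\rm reg}_{1/2}$.

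For the other bound, put $P_c=N^{-n/2}\sum_up_{uc}$ and $Q_d=N^{-n/2}\sum_vq_{vd}$. Then $\sum_cP_c^2\le1$ and $\sum_dQ_d^2\le1$. By the Cauchy–Schwarz inequality, (4) is at most

$$
\sum_{c,d}\Big(P_cQ_d\,N^{-n}\sum_{u,v}p_{uc}q_{vd}\,G_{uvcd}\Big)^{1/2}. \tag{5}
$$

Expand $G_{uvcd}$ as a sum over $z=(x,y)$ and $z'=(x',y')$ of the terms

$$
G_{zz'}=\omega(z)\,\omega(z')\,\sigma_{uc}(x,x')\,\tau_{vd}(y,y')\prod_{i=1}^n\chi\big((\theta_{z_i}+\theta_{z'_i})u_iv_i\big).
$$

First consider pairs $z,z'$ that differ in at most $\eta n$ sites. Positivity gives $|G_{zz'}|\le\frac12(G_{zz}+G_{z'z'})$. These pairs therefore contribute at most $2^{\varepsilon n}Z_{\sigma',\tau'}(c,d)$ to the bracket in (5), where

$$
\sigma'(x)=P_{\hat x}\,N^{-n/2}\sum_up_{u\hat x}\,\sigma_{u\hat x}(x,x)
$$

and $\tau'$ is defined in the same way. Both $\sigma'$ and $\tau'$ have total mass at most one.

Next suppose that $z,z'$ differ in $j>\eta n$ sites. As a matrix in $(u,v)$, the product of signs is a tensor product of $j$ Hadamard matrices and $n-j$ all-ones matrices. Its operator norm is $N^{n-j/2}$. The vectors $(p_{uc}\sigma_{uc}(x,x'))_u$ and $(q_{vd}\tau_{vd}(y,y'))_v$ have Euclidean norm at most one. So all such pairs together contribute at most

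$$
N^{-\eta n/2}\Big(\sum_z\omega(z)\Big)^2\le D^{-4n}\big(D\|\omega\|^2\big)^n\le D^{-2n}\beta_n^2 .
$$

The last step uses $\beta_n\ge\beta_1^n$ and $\beta_1^2\ge\|\omega\|^2/D$.

There are at most $D^n$ pairs $(c,d)$. Thus (5) is at most $(2^{\varepsilon n/2}+1)\beta_n$, which gives the lower bound on $I^{*,\rm reg}_{1/2}$. ∎

## V. Proof of the Uncomputability of the Classical Problem

We construct a weighted system in the first subsection. The other two subsections bound $\Omega$ in the halting and the non-halting case.

### A. Construction

Fix a Turing machine $M$. For matrices $U_1,\dots,U_m$ and words $w$ over $\{1,\dots,m\}$, define $U_\varnothing=1$ and $U_{gw}=U_gU_w$. Lemma 11 in the Appendix computes $m$, a finite set $\mathcal W$ of words, and rational coefficients

$$
p(U)=\sum_{w\in\mathcal W}p_w\operatorname{tr}U_w
$$

with the following property. If $M$ halts, then $p(U)=1$ for some signed permutation matrices. Otherwise, $p(U)\le\frac23$ for all signed permutation matrices.

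By adding words with zero coefficients, we may assume that $\mathcal W$ contains $\varnothing$ and all letters, and that $gw\in\mathcal W$ implies $w\in\mathcal W$. Fix an integer $K\ge\max\{1,\sum_w|p_w|\}$.

A *layer* is a triple $(g,w,+)$ with $gw\in\mathcal W$, or a triple $(g,\varnothing,-)$. Number the layers $e=1,\dots,k$. For an integer $q\ge16K^2$, to be chosen later, set

$$
\kappa=1/q,\qquad\mu=2\kappa/\ln2,\qquad L=q^4,\qquad L_e=L^{e+1}.
$$

For large $q$, Lemma 12 provides sign matrices $\Gamma_e:\{0,1\}^{2L_e}\times\{0,1\}^{2L}\to\{\pm1\}$. The weighted system is defined as follows.

- A letter of $\mathcal Y$ assigns a label $b_{\mathsf p}\in\{0,1\}^{2L}$ to each of the $4m$ *ports* $\mathsf p=(g,{\rm in},\pm)$ and $\mathsf p=(g,{\rm out},\pm)$.
- A letter of $\mathcal X$ contains signs $(\xi_w)_{w\in\mathcal W}$. For each layer $e$, it also contains labels $a_e^{\rm in},a_e^{\rm out}\in\{0,1\}^{2L_e}$ and *guesses* $t_e^{\rm in},t_e^{\rm out}\in\{\pm1\}$.
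- The visible parts consist of the sign $\xi_\varnothing$, the first half of every in-label, and the second half of every out-label.
- The layer $e=(g,w,s)$ *selects* the ports $(g,{\rm in},s\xi_w)$ and $(g,{\rm out},s\xi_{gw})$. It is *passed* if
$$
t_e^{\rm in}=\Gamma_e\big(a_e^{\rm in},b_{(g,{\rm in},s\xi_w)}\big)\quad\text{and}\quad t_e^{\rm out}=\Gamma_e\big(a_e^{\rm out},b_{(g,{\rm out},s\xi_{gw})}\big).
$$
- The weight is $\omega=1+\kappa\sum_wp_w\xi_\varnothing\xi_w$ if all layers are passed, and $\omega=0$ otherwise.

The number of visible bits per site is $\ell=1+2\sum_eL_e+4mL$. Put $\Omega_0=\ell-k$.

On $n$ sites, the signs form a *frame* $\xi=(\xi_w)_{w\in\mathcal W}$ with $\xi_w\in\{\pm1\}^n$. Its *score* is

$$
\Phi(\xi)=\frac1n\sum_{i=1}^n\varphi_i,\qquad\varphi_i=\sum_wp_w\,\xi_\varnothing(i)\,\xi_w(i).
$$

**Proposition 10.** One can compute a value of $q$ for which $\Omega\ge\Omega_0+\frac{15}{16}\mu$ if $M$ halts, and $\Omega\le\Omega_0+\frac78\mu$ otherwise.

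### B. Proof of the achievability part

Suppose that $M$ halts. Take signed permutation matrices of some size $n$ with $p(U)=1$. Define permutations $\pi_g$ and signs $\epsilon_g(i)$ by $(U_g\zeta)(\pi_g(i))=\epsilon_g(i)\zeta(i)$.

Under $\tau$, all in-labels are independent and uniform. The label of the port $(g,{\rm in},s)$ at site $i$ is copied to the port $(g,{\rm out},\epsilon_g(i)s)$ at site $\pi_g(i)$.

Under $\sigma$, we draw a uniform $\zeta\in\{\pm1\}^n$ and set $\xi_w=U_w\zeta$. All in-labels and in-guesses are independent and uniform. In a layer with letter $g$, the in-label and in-guess at site $i$ are copied to the out-label and out-guess at site $\pi_g(i)$.

In each such layer, the out-condition at site $\pi_g(i)$ is now identical to the in-condition at site $i$. So, given all labels and $\zeta$, every layer is passed at every site with probability exactly $2^{-kn}$.

The visible string consists of $\zeta$ and both halves of each independently drawn label. It is uniform on $\ell n$ bits. Hence

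$$
Z_{\sigma,\tau}=2^{-\ell n}\,2^{-kn}\prod_i(1+\kappa\varphi_i)^2,\qquad
\beta_n\ge2^{n\Omega_0/2}\,\mathbb E_\zeta\prod_i(1+\kappa\varphi_i).
$$

We have $\mathbb E\,\Phi(\xi)=p(U)=1$ and $|\varphi_i|\le K$. Jensen's inequality, together with $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$, gives

$$
\Omega\ge\tfrac2n\log\beta_n\ge\Omega_0+\mu(1-\kappa K^2)\ge\Omega_0+\tfrac{15}{16}\mu .\qquad∎
$$

### C. Proof of the optimality part

Suppose that $\Omega>\Omega_0+\frac78\mu$. We show that, for sufficiently large $q$, there are signed permutation matrices with $p(U)>\frac23$, so that $M$ halts. The constants in $O(\cdot)$ below are computable from $\mathcal W$ and $K$. They do not depend on $q$ or $n$.

Fix $n$ large compared with $q$, such that $2\log\beta_n\ge n(\Omega_0+\frac78\mu)$. Let $(X,Y)$ be given by Lemma 8. Let $\xi$ be the frame contained in $X$, and put $\zeta=\xi_\varnothing$.

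From now on a port includes its site, so there are $4mn$ ports. For a set $S$ of ports, $B_S$ denotes their labels and $\hat B_S$ the visible halves. Put $\Delta=\ell n-H(\hat X\hat Y)\ge0$. Since $\log\omega(X,Y)^2\le\mu n\Phi(\xi)$, Lemma 8 yields

$$
\Delta+I(X:Y)\le kn+\mu n\big(\mathbb E\,\Phi(\xi)-\tfrac78\big). \tag{6}
$$

In particular, $\Delta$ and $I(X:Y)$ are $O(n)$. Therefore $H(\hat Y|\xi)\ge4mnL-O(n)$. It follows that, for any set $S$ of fixed size that is determined by $\xi$,

$$
H(B_S|\xi)\ge H(\hat B_S|\xi)\ge|S|L-O(n). \tag{7}
$$

**Step 1: The cost of a layer.** Let $X^{(e)}$ collect the labels and guesses of layer $e$ at all sites. Put

$$
W_e=(\xi,X^{(1)},\dots,X^{(e-1)}),\qquad I_e=I(X^{(e)}:Y|W_e).
$$

The chain rule gives

$$
I(X:Y)=I(\xi:Y)+\sum_eI_e. \tag{8}
$$

Let $J_e$ and $O_e$ be the sets of in-ports and out-ports selected by layer $e$, and let $T_e=J_e\cup O_e$. These sets are determined by $\xi$, and $|J_e|=|O_e|=n$.

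Fix $e$. List the ports of $T_e$ with those of $J_e$ first, each group in the order of the sites. Let $B_j$ be the label at the $j$-th port. Let $A_j$ and $t_j$ be the corresponding label and guess in $X^{(e)}$, so that $t_j=\Gamma_e(A_j,B_j)$ almost surely. With $V_j=(W_e,B_1,\dots,B_{j-1})$, we have

$$
I_e\ge\sum_{j=1}^{2n}I(A_jt_j:B_j|V_j).
$$

The label lengths grow by a factor $L$ from one layer to the next, so $H(W_eY)=O(nL_e/L)$. Since $V_j$ is a function of $(W_e,Y)$,

$$
\sum_jH(\hat A_j|V_j)\ge H(\hat A_1\cdots\hat A_{2n})-H(W_eY)\ge2nL_e-O(nL_e/L).
$$

Apply Lemma 12 with $A'=\hat A_j$, noting that $1/\sqrt L=\kappa^2$. We obtain

$$
I_e\ge\sum_{j=1}^{2n}\max\Big\{\frac{H(B_j|V_j)}{2L},\ \frac{H(\hat B_j|V_j)}{L}\Big\}-O(\kappa^2n). \tag{9}
$$

**Step 2: All layers have nearly minimal cost.** For a value $y$ of $Y$ and a fixed set $S$ of ports, define

$$
h_y(S)=-\tfrac1L\log\Pr[B_S=y_S].
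$$

This function is nondecreasing in $S$, and $h_y(\emptyset)=0$.

Let $S$ be determined by $\xi$, and let $W$ be a function of $X$ that includes $\xi$. Then

$$
0\le L\,\mathbb E\,h_Y(S)-H(B_S|W)\le I(W:Y)=O(n). \tag{10}
$$

Indeed, the middle expression is the average, over $W$, of the relative entropy between the conditional and the unconditional law of the labels on the selected set.

Using the first entry of each maximum in (9), and then (10) and (7), we get

$$
I_e\ge\tfrac12\mathbb E\,h_Y(T_e)-O(\kappa^2n)\ge n-O(\kappa^2n).
$$

Inserting this into (6) and (8) gives

$$
\Delta+I(\xi:Y)=O(\kappa n),\qquad I_e\le n+O(\kappa n),\qquad\mathbb E\,h_Y(T_e)\le2n+O(\kappa n). \tag{11}
$$

It also gives

$$
\mathbb E\,\Phi(\xi)\ge\tfrac78-O(\kappa),\qquad n-H(\zeta|Y)\le\Delta+I(\xi:Y)=O(\kappa n). \tag{12}
$$

**Step 3: The selected in-labels nearly determine the selected out-labels.** We claim that, for the layers $e=(g,\varnothing,\pm)$,

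$$
\mathbb E\big[h_Y(T_e)-h_Y(J_e)\big]=O(\sqrt\kappa\,n). \tag{13}
$$

For $j\le n$, put $G_j=(\zeta_1,\dots,\zeta_j,B_1,\dots,B_{j-1})$. Let $\check B_j$ be the visible half at the in-port of $g$ at site $j$ that this layer does *not* select. Each $G_j$ is a function of $(\xi,B_{T_e})$. By (7), applied to $3n$ distinct ports, and by (10) and (11),

$$
\sum_{j\le n}H(\check B_j|G_j)\ge H(\check B_1\cdots\check B_nB_{T_e}|\xi)-H(B_{T_e}|\xi)\ge nL\big(1-O(\kappa)\big). \tag{14}
$$

We now transfer this bound to the selected ports. Let $\varepsilon_j=1-H(\zeta_j|\zeta_1\cdots\zeta_{j-1}Y)$, so that $\sum_j\varepsilon_j=O(\kappa n)$ by (12). By Pinsker's inequality, the law of $(\zeta_1,\dots,\zeta_j,Y)$ changes by $O(\sqrt{\varepsilon_j})$ in total variation when $\zeta_j$ is negated. This negation exchanges $\hat B_j$ and $\check B_j$, and acts bijectively on $G_j$. The continuity of conditional entropy [24] therefore gives

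$$
\big|H(\hat B_j|G_j)-H(\check B_j|G_j)\big|=O(L\sqrt{\varepsilon_j}+1). \tag{15}
$$

Moreover, the chain rule for the sequence $\zeta_1,B_1,\zeta_2,B_2,\dots$ gives

$$
\sum_{j\le n}\big[H(\hat B_j|G_j)-H(\hat B_j|V_j)\big]\le\sum_{j\le n}I(B_j:W_e|G_j)\le I(\zeta Y:W_e)=O(n). \tag{16}
$$

Since $\sum_j\sqrt{\varepsilon_j}=O(\sqrt\kappa\,n)$, equations (14)–(16) imply

$$
\sum_{j\le n}H(\hat B_j|V_j)\ge nL\big(1-O(\sqrt\kappa)\big).
$$

In (9), use the second entry of the maximum for $j\le n$ and the first for $j>n$. This yields

$$
I_e\ge n+\frac{H(B_{T_e}|W_e)-H(B_{J_e}|W_e)}{2L}-O(\sqrt\kappa\,n).
$$

Together with (10) and (11), this proves (13).

**Step 4: Inequalities valid for all sets of ports.** Let $\nu(y)\ge0$ be the least number such that, for all sets $S,S'$ of ports,

$$
|S|-\nu(y)\le h_y(S)\le2|S|+\nu(y), \tag{17}
$$

$$
h_y(S\cap S')+h_y(S\cup S')\le h_y(S)+h_y(S')+\nu(y). \tag{18}
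$$

We claim that $\mathbb E\,\nu(Y)=O(n/L)$. Write $P$ for the marginals of the law of $Y$. Each of the ratios

$$
\frac{P(y_S)P(y_{S'})}{P(y_{S\cap S'})P(y_{S\cup S'})},\qquad\frac{2^{-2L|S|}}{P(y_S)},\qquad\frac{2^{-L(4mn-|S|)}P(\hat y_S)}{P(\hat y)}
$$

has expectation at most one. Let $R(y)$ be the maximum of 1 and all these ratios. There are $2^{O(n)}$ ratios, so $\mathbb E\log R\le\log\mathbb ER=O(n)$.

The first two families give (18) and the upper bound in (17), with error $\frac1L\log R$. The third gives

$$
Lh_y(S)\ge-\log P(\hat y_S)\ge L|S|-\log R(y)-\big|\log\big(2^{4mnL}P(\hat y)\big)\big|^+ .
$$

By (2), the last term has expectation at most $\Delta+1$. This proves the claim.

**Step 5: Extracting approximate isometries.** Define

$$
\Theta=\nu(Y)+\sum_e\big[h_Y(T_e)-2n+\nu(Y)\big]+\sum_{e=(g,\varnothing,\pm)}\big[h_Y(T_e)-h_Y(J_e)\big].
$$

This is a function of $(\xi,Y)$, and every summand is nonnegative. By (11), (13) and Step 4, $\mathbb E\,\Theta=O(\sqrt\kappa\,n)$.

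Put $\theta=\kappa^{1/4}$, and let $\mathcal E$ be the event that

$$
\Phi(\xi)\ge\tfrac34,\qquad\Theta\le\theta n,\qquad P(\zeta|Y)\le2^{-(1-\theta)n}.
$$

For large $q$ we have $\mathbb E\,\Phi\ge\frac{13}{16}$. Since $\Phi\le K$, the first condition then has probability at least $\frac1{16K}$. By Markov's inequality, the second fails with probability $O(\theta)$. So does the third, because (2) and (12) give $\mathbb E|\log(2^nP(\zeta|Y))|^+=O(\kappa n)$.

Thus $\Pr[\mathcal E]\ge\frac1{32K}$ for large $q$. Fix $y$ with $\Pr[\mathcal E|Y=y]\ge\frac1{32K}$, and let $\mathcal G$ be the set of frames $\xi$ with $(\xi,y)\in\mathcal E$. For large $n$, the third condition implies

$$
\big|\{\xi_\varnothing:\xi\in\mathcal G\}\big|\ge\frac{2^{(1-\theta)n}}{32K}\ge2^{(1-2\theta)n}. \tag{19}
$$

Take any $\xi,\xi'\in\mathcal G$, any $gw\in\mathcal W$ and a sign $s$. Let $T=J\cup O$ be selected by $\xi$ in the layer $(g,\varnothing,s)$. Let $T'=J'\cup O'$ be selected by $\xi'$ in the layer $(g,w,+)$. Write $h=h_y$.

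Both $h(T)$ and $h(T')$ are at most $2n+\theta n$, and $|T|=|T'|=2n$. So (17) and (18) give

$$
h(T\cap T')\le4n-|T\cup T'|+O(\theta n)=|J\cap J'|+|O\cap O'|+O(\theta n).
$$

On the other hand, $h(J)\ge h(T)-\theta n\ge2n-O(\theta n)$. Hence

$$
h(T\cap T')\ge h(J\cap J')\ge h(J)-h(J\setminus J')-\nu(y)\ge2|J\cap J'|-O(\theta n).
$$

Therefore $|O\cap O'|\ge|J\cap J'|-O(\theta n)$.

For $s=+$, the number $|J\cap J'|$ counts the sites where $\xi_\varnothing$ and $\xi'_w$ agree, and $|O\cap O'|$ counts those where $\xi_g$ and $\xi'_{gw}$ agree. For $s=-$, they count the sites where these vectors disagree. The two cases together give

$$
\big|\operatorname{dist}(\xi_g,\xi'_{gw})-\operatorname{dist}(\xi_\varnothing,\xi'_w)\big|=O(\theta). \tag{20}
$$

For large $q$, equations (19) and (20) and the bound $\Phi\ge\frac34$ verify the hypotheses of Lemma 13. That lemma provides signed permutation matrices with $p(U)>\frac23$. All lower bounds imposed on $q$ are computable, so Proposition 10 follows. ∎

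## VI. Proof of the Main Results

**Proof of Theorem 4.** Apply Proposition 9 with $\varepsilon=\kappa/16\le\mu/32$ to the system of Proposition 10. Put $a_0=\log\|\omega\|^2-\Omega_0-\frac{15}{16}\mu$. The resulting state $\rho_0$ satisfies $I^{*,\rm reg}_{1/2}(\rho_0)\le a_0$ if $M$ halts. Otherwise,

$$
I^{*,\rm reg}_{1/2}(\rho_0)\ge a_0+\frac\mu{32}\ge a_0+\frac1{16q}.
$$

Take $\rho=\rho_0^{\otimes j}$ with $j=16q(\Lambda+1)$, which multiplies the regularized quantity by $j$. Since $a_0$ can be computed to any precision, we can output a rational $a\in[ja_0,ja_0+1]$. ∎

**Proof of Corollary 5.** By Theorem 4 with $\Lambda>2C$, an algorithm approximating $I^{*,\rm reg}_{1/2}$ within any constant $C$ would decide the halting problem.

For the first claim, $\|\psi_{RR'}\|_\infty$ is the largest squared overlap of $\psi$ with a product vector across $RR':AA'$. By Uhlmann's theorem, the min-entropy entanglement of purification therefore equals $I^*_{1/2}$.

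For the second claim, choose a rational $\alpha\in(\frac12,\frac23)$ with $(1-\lambda)\log(|R||A|)\le1$, and apply Lemma 1.

For the third claim, $\frac1nI^*_{1/2}(\rho^{\otimes n})$ is computable by a grid search. By subadditivity, it is never smaller than its limit. A computable $n(d)$ would thus yield an approximation within $C+1$. ∎

**Proof of Theorem 6.** By (1) and Lemma 1,

$$
I^{*,\rm reg}_{1/2}(\rho)-2r\le E^{\rm dec}_{\rm sc}(\rho,r)\le I^{*,\rm reg}_{1/2}(\rho).
$$

The first claim follows from Theorem 4 with $\Lambda>2r+2C$.

For the second claim, let $\gamma=\frac1N\sum_{i=1}^N|ii\rangle\langle ii|$ be shared between the two sides. We show that

$$
I^*_\alpha(\rho\otimes\gamma)=I^*_\alpha(\rho)+\log N\qquad\text{for }\alpha\in[\tfrac12,1).
$$

By data processing, we may restrict to product states whose factors are block diagonal in $i$, with weights $\sigma_i$ and $\tau_i$. Optimizing each block gives

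$$
2^{(\alpha-1)I^*_\alpha(\rho\otimes\gamma)}=2^{(\alpha-1)I_\alpha^*(\rho)}\,N^{-\alpha}\max_{\sigma,\tau}\sum_i(\sigma_i\tau_i)^{1-\alpha}.
$$

We have $\sigma_i\tau_i\le(\frac{\sigma_i+\tau_i}2)^2$, and $x\mapsto x^{2-2\alpha}$ is concave. So the maximum is $N^{2\alpha-1}$, attained at uniform weights. This proves the identity.

Tensor powers of $\gamma$ have the same form, so the identity also holds after regularization. Taking $N=2^j$ in (1), we obtain

$$
E^{\rm dec}_{\rm sc}(\rho\otimes\gamma,\,j/2)=E^{\rm dec}_{\rm sc}(\rho,0).
$$

The mutual information of $\rho\otimes\gamma$ lies between $j$ and $j+2\log|R|$. For $j\ge\frac2\delta\log|R|$, the rate $j/2$ is therefore in the required interval. The second claim now follows from the first. ∎

## VII. Conclusion and Discussion

We have shown that the Li–Yao exponent cannot be evaluated by any algorithm on states of arbitrary dimension. Its regularization therefore cannot be replaced by a finite formula that is numerically evaluable. This happens even though the optimal decoupling rate is an elementary function of the state, and the exponent with a fixed reference marginal is single-letter [8].

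Some coarse information remains computable. Burri's additivity theorem [7], Lemma 1 and monotonicity in $\alpha$ give

$$
\tfrac12I^*_{2/3}(\rho)\le E^{\rm dec}_{\rm sc}(\rho,0)\le I^*_{2/3}(\rho).
$$

At rate zero, the exponent can thus be estimated within a factor of two, though not within an additive constant.

Two questions remain open. First, we have not shown that $I^{*,\rm reg}_\alpha$ is uncomputable for a *fixed* $\alpha\in(\frac12,\frac23)$. In Corollary 5 the order approaches $\frac12$ as the dimension grows. A result for each fixed order would make $\frac23$ the exact threshold of computability. Second, our states have very large dimension, and we make no claim about any fixed dimension.

## Appendix: Auxiliary Lemmas

The first lemma combines Theorem 2 with the standard fact that almost commuting involutions are close to commuting ones.

**Lemma 11.** From a Turing machine $M$ one can compute a rational linear combination $p(U)$ of normalized traces of words with the following property. If $M$ halts, then $p(U)=1$ for some signed permutation matrices. Otherwise, $p(U)\le\frac23$ for all signed permutation matrices.

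**Proof.** Let $U_1,\dots,U_m$ be variables for the matrices $V_{v,j}$ of the game in Theorem 2. Let $p_0(U)$ be the expression (3), with the products taken in a fixed order. Write $\|X\|=(\operatorname{tr}X^\dagger X)^{1/2}$. From the coefficients of $p_0$, compute an integer $K_0\ge1$ such that, for all unitaries,

$$
|p_0(U)|\le K_0,\qquad|p_0(U)-p_0(V)|\le K_0\max_j\|U_j-V_j\|.
$$

Write $i\sim j$ for distinct variables belonging to the same question. With $K_1=72K_0^3(12m)^{2m}$, define

$$
p(U)=p_0(U)-K_1\Big[\sum_j\big(1-\operatorname{tr}U_j^2\big)+\sum_{i\sim j}\big(1-\operatorname{tr}(U_iU_jU_iU_j)\big)\Big].
$$

The bracket vanishes on strategies, which settles the halting case.

Suppose that $M$ does not halt, and that $p(U)>\frac23$ for some signed permutation matrices. Each term in the bracket is nonnegative, and hence at most $K_0/K_1$. Put $\eta=\sqrt{2K_0/K_1}$. An orthogonal matrix $O$ satisfies $\|O-1\|^2=2(1-\operatorname{tr}O)$. Therefore $\|U_j-U_j^\dagger\|\le\eta$, and $\|[U_i,U_j]\|\le3\eta$ for $i\sim j$.

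We round the variables of each question one at a time, numbering them from 1. Suppose that $V_1,\dots,V_{j-1}$ are commuting self-adjoint unitaries with $\|V_i-U_i\|\le\eta_{j-1}:=(12m)^{j-1}\eta$. Then $\|[V_i,U_j]\|\le5\eta_{j-1}$.

Average the conjugates of $U_j$ over the group generated by the $V_i$, and let $H$ be the self-adjoint part of the average. Then $H$ commutes with each $V_i$, and $\|H-U_j\|\le6m\eta_{j-1}$. Set $V_j=\operatorname{sgn}H$, with $\operatorname{sgn}0=1$. This self-adjoint unitary commutes with the $V_i$ and is a closest unitary to $H$. Hence $\|V_j-U_j\|\le\eta_j$.

We obtain a strategy $V$ with

$$
p(U)\le p_0(U)\le p_0(V)+K_0(12m)^m\eta\le\tfrac12+\tfrac16,
$$

which is a contradiction. ∎

**Lemma 12.** If $q$ exceeds a bound computable from $k$, then one can compute sign matrices $\Gamma_e:\{0,1\}^{2L_e}\times\{0,1\}^{2L}\to\{\pm1\}$, $e\le k$, with the following property. Let $A,B,V$ be jointly distributed, and let $t=\Gamma_e(A,B)$. Let $A'$ be a function of $A$ and $B'$ a function of $B$, taking values in bit strings of lengths $\ell_A,\ell_B\ge L$. Then

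$$
I(At:B|V)\ge\frac{H(A'|V)}{\ell_A}+\frac{H(B'|V)}{\ell_B}-1-\frac6{\sqrt L}.
$$

**Proof.** Put $N=2^{\sqrt L}$. We require that

$$
\sum_{a,b}f(a)\,g(b)\,\Gamma_e(a,b)\le\frac1L \tag{21}
$$

for all real $f,g$ with $\ell_1$ norm at most 1 and $\ell_\infty$ norm at most $1/N$.

It suffices to check extreme points, which have exactly $N$ nonzero entries, each equal to $\pm1/N$. There are at most $2^{5NL_e}$ pairs of them. For independent uniform signs $\Gamma_e(a,b)$, Hoeffding's inequality shows that a given pair violates (21) with probability at most $\exp(-N^2/(2L^2))$. A suitable matrix thus exists once $N>10L^2L_e$, which holds for large $q$. It can be found by exhaustive search.

We may condition on a value of $V$, so we omit $V$. Call a value of $A$, or of $B$, *light* if its marginal probability is at most $1/N$. Define $\phi(a,t,b)=1+t\,\Gamma_e(a,b)$ if both $a$ and $b$ are light, and $\phi=1$ otherwise.

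Apply (21) to $f(a)=P(a,+1)-P(a,-1)$ and $g(b)=P(b)$, both restricted to light values. It shows that $\phi$ has expectation at most $1+1/L$ under $P_{At}\otimes P_B$. The variational formula for relative entropy now gives

$$
I(At:B)\ge\mathbb E\log\phi-\log(1+1/L)\ge\Pr[A\text{ light}]+\Pr[B\text{ light}]-1-\frac2L .
$$

At most $N$ values of $A$ are not light. Hence

$$
H(A')\le1+\sqrt L+\ell_A\Pr[A\text{ light}],
$$

and so $\Pr[A\text{ light}]\ge H(A')/\ell_A-2/\sqrt L$. The same argument applies to $B$, and the claim follows. ∎

**Lemma 13.** From $\mathcal W$ and $K$ one can compute $\delta\in(0,1)$ with the following property. Let $\mathcal G$ be a set of frames on $n$ sites such that

1. $|\{\xi_\varnothing:\xi\in\mathcal G\}|\ge2^{(1-\delta)n}$;
2. $|\operatorname{dist}(\xi_g,\xi'_{gw})-\operatorname{dist}(\xi_\varnothing,\xi'_w)|\le\delta$ for all $\xi,\xi'\in\mathcal G$ and $gw\in\mathcal W$;
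3. $\Phi(\xi)\ge\frac34$ for all $\xi\in\mathcal G$.

Then there are $n\times n$ signed permutation matrices with $p(U)>\frac23$.

**Proof.** For each $\zeta\in\{\pm1\}^n$, choose a frame $f(\zeta)=(f_w(\zeta))_w$ in $\mathcal G$ with $f_\varnothing(\zeta)$ closest to $\zeta$. Let $\bar d=\mathbb E\operatorname{dist}(\zeta,f_\varnothing(\zeta))$ for uniform $\zeta$. By the bounded differences inequality, this distance vanishes with probability at most $\exp(-2n\bar d^2)$. The first hypothesis therefore gives $\bar d\le\sqrt\delta$.

By the second hypothesis, every coupling of two uniform vectors $\zeta,\zeta'$ satisfies

$$
\mathbb E\operatorname{dist}\big(f_g(\zeta),f_{gw}(\zeta')\big)=\mathbb E\operatorname{dist}\big(\zeta,f_w(\zeta')\big)+O(\sqrt\delta). \tag{22}
$$

For $w=\varnothing$ this becomes

$$
\mathbb E\operatorname{dist}\big(f_g(\zeta),f_g(\zeta')\big)=\mathbb E\operatorname{dist}(\zeta,\zeta')+O(\sqrt\delta). \tag{23}
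$$

Let $\overline W_j$ be the average of $W_j$ over the $n$ coordinates of $f_g$, so that $\sum_j\overline W_j=1$. If the pairs $(\zeta_i,\zeta_i')$ are independent with correlation $\varrho$, then (23) reads

$$
\sum_j\varrho^j\,\overline W_j=\varrho+O(\sqrt\delta).
$$

At $\varrho=0$ we get $\overline W_0=O(\sqrt\delta)$. At $\varrho=\frac12$ the left-hand side is at most $\overline W_0+\frac12\overline W_1+\frac14(1-\overline W_1)$. Hence $1-\overline W_1=O(\sqrt\delta)$.

Apply Theorem 3 to each coordinate of $f_g$. We obtain a matrix $G_g$ with exactly one nonzero entry, equal to $\pm1$, in each row, such that

$$
\mathbb E\operatorname{dist}\big(f_g(\zeta),G_g\zeta\big)=O(\sqrt\delta).
$$

Let $\zeta'$ be obtained from $\zeta$ by negating the coordinates that correspond to zero columns of $G_g$. Then $G_g\zeta'=G_g\zeta$, so (23) shows that there are only $O(\sqrt\delta\,n)$ such columns. Changing that many rows turns $G_g$ into a signed permutation matrix $U_g$ with the same approximation property.

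We claim that, for all $w\in\mathcal W$,

$$
\mathbb E\operatorname{dist}\big(f_w(\zeta),U_w\zeta\big)=O(\sqrt\delta).
$$

This holds for $\varnothing$ and for letters. Suppose that it holds for $w$, and apply (22) with $\zeta=U_w\zeta'$, which is uniform. On average, $f_{gw}(\zeta')$ is then within $O(\sqrt\delta)$ of $f_g(U_w\zeta')$, and hence of $U_gU_w\zeta'$. The claim follows by induction.

The frame $(U_w\zeta)_w$ has expected score $p(U)$. By the third hypothesis,

$$
\tfrac34\le\mathbb E\,\Phi(f(\zeta))=p(U)+O(\sqrt\delta).
$$

The implied constants are computable from $\mathcal W$, $K$ and a fixed integer upper bound on $C_0$. A sufficiently small $\delta$ therefore gives $p(U)>\frac23$. ∎
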